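\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\fav}{top}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Optimal Metric Distortion for Learning-Augmented\\ Matching on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to match $n$ agents to $n$ items at low total distance, given the
agents' rankings of the items and a predicted matching of unknown quality. When
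the hidden metric is a line, Hastings and Richter (2026) obtain $1$-consistency
together with the optimal robustness of $3$.

We extend this guarantee to all tree metrics with coherently broken ties. Our
deterministic polynomial-time mechanism knows nothing about the tree. Its output
never costs more than the prediction, and has distortion at most $2\gamma-1$
whenever every ball of radius $r$ has total length at most $\gamma r$. The line
is the case $\gamma=2$. For every integer $\gamma\ge2$, no deterministic
mechanism does better, even if it ignores the prediction. The same mechanism has
the best robustness of any $1$-consistent mechanism on every tree shape. This
value is exactly $\min\{2\ell-1,\,2\beta+5\}$, where $\ell$ is the number of
leaves and $\beta$ is the largest number of branch vertices on a path.
\end{abstract}

\section{Introduction}

Consider a district that assigns students to schools along a branching system of
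roads. Each family ranks the schools by travel time, but reports neither the
times nor the place its trips begin. The district also has a tentative
assignment, produced from the records of earlier years. It would like to benefit
from that assignment if it is good, and to repair it if it is bad, although it
cannot compute the cost of any assignment.

The price of seeing only rankings is measured by \emph{distortion} \citep{PR06},
the worst-case ratio between the cost of the chosen outcome and the optimal cost.
In the metric version \citep{ABP15}, costs are distances in a hidden metric
space. For matching, \citet{CFFHT24} proved that Serial Dictatorship has
distortion $2^n-1$ and that a random order brings this down to at most $n$.
\citet{ACR23} gave a deterministic $O(n^2)$ bound, and an $\Omega(\log n)$ lower
bound that uses only tree metrics. Recently, \citet{CHHHR26} reached
$O(n^{\log_43})$ with randomization, which the rounding theorem of \citet{HO26}
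removes at a polylogarithmic loss.

Much more is possible on the line, where \citet{FGLRV25} showed that the optimal
distortion is $3$. \citet{HR26} then added a predicted matching to the input.
Their mechanism is \emph{$1$-consistent}, meaning that it is optimal whenever the
prediction is, and \emph{$3$-robust}, meaning that its distortion is at most $3$
for every prediction. More precisely, a prediction of distortion $\eta$ yields an
output of distortion at most $\min\{\eta,3\}$.

Both of these mechanisms sort agents and items from left to right, so a single
fork in the road puts an instance beyond their reach. To our knowledge, no
constant distortion bound was known even for trees with three leaves, with or
without predictions. \citet{HR26} ask how consistency and robustness interact in
richer metric spaces. Is perfect consistency still free once the metric can
branch?

\subsection{Our Contributions}

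We show that it is, for the social cost (the sum of the distances). Call a tree
\emph{$\gamma$-packed} if each ball of radius $r$ has total length at most
$\gamma r$. A tree with $\ell$ leaves is $\ell$-packed, but a $4$-packed tree can
have any number of leaves. Let $\beta$ be the largest number of branch vertices
on a path. Our main result (Theorem~\ref{thm:main}) is a single mechanism,
\emph{Untangle}, that turns a prediction of distortion $\eta$ into a matching of
distortion at most
\[
\min\{\eta,\ 2\gamma-1,\ 2\beta+5\}.
\]
On the line this is the bound $\min\{\eta,3\}$ of \citet{HR26}. It is at most
$\min\{\eta,5\}$ on trees with three leaves, and at most $\min\{\eta,7\}$ on
stars with any number of leaves. The guarantee is tight in two senses.
\begin{enumerate}[label=(\arabic*)]
\item For every integer $\gamma\ge2$, the optimal deterministic distortion on
$\gamma$-packed trees is exactly $2\gamma-1$. Thus $1$-consistency costs no
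robustness on any of these classes (Corollary~\ref{cor:best}).
\item On every tree shape, the optimal robustness of a $1$-consistent mechanism
is exactly $\min\{2\ell-1,2\beta+5\}$, even if the mechanism may randomize and is
told the shape (Theorem~\ref{thm:shape}).
\end{enumerate}

The main step is a prediction-free statement (Theorem~\ref{thm:untangled}). We
identify swaps that the rankings prove to be improving, and show that every
matching without such a swap has low distortion. The proof charges the excess
cost, point by point along the tree, to the pairs of an optimal matching.

We assume that ties are broken coherently (Section~\ref{sec:prelims}). This
covers all instances without ties, all instances with a common tie-breaking
order, and all line instances of \citet{HR26}. On the line, their theorem also
applies to the sum of the $k$ largest distances for every $k$, whereas ours
concerns $k=n$. Appendix~\ref{app:other} explains these restrictions. The
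robustness of every $1$-consistent mechanism grows with $n$ if ties are
unrestricted, if $k$ is fixed and the tree has a branch vertex, or if the network
has a cycle.

\subsection{Related Work}

\paragraph{Learning-Augmented Framework.}
We use consistency and robustness in the sense of \citet{LV21}, with a predicted
outcome as in \citet{ABGOT22}. In metric voting the two goals conflict already on
the line \citep{BFGT24}. The closest work to ours is that of \citet{HR26}, and we
follow their plan: exhibit a large family of low-distortion matchings, and move
the prediction into it by swaps that do not increase cost. Our family and its
analysis are different, since a tree has no left-to-right order.

\paragraph{Ordinal Matching.}
Distortion $3$ is achievable in every metric if the distances between items are
known \citep{AZ21}, and approval information can lower it further
\citep{GKRSV26}. Our mechanism receives neither. Our prediction-free lower bound
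adapts the binary-tree instance and adversary of \citet{ACR23}. Their metrics are
stars on which different agents break ties differently. We realize the instance
without ties and control its packedness.

\paragraph{Structured Metrics and Preferences.}
Packedness was introduced for curves by \citet{DHW12}; we measure it in the
tree's own metric. A related ratio of length to diameter appears in the analysis
of online matching by \citet{NR17}. Our condition on ties is a continuous form of
the single-crossing property on a tree \citep{CPS14}.

\section{Preliminaries}\label{sec:prelims}

There is a set $A$ of $n\ge2$ agents and a set $B$ of $n$ items. An
\emph{instance} $\sigma$ lists a strict ranking $\succ_a$ of $B$ for each agent
$a$. Item $c$ \emph{dominates} item $b$ if $c\succ_a b$ for all $a\in A$.

\paragraph{Metric spaces.}
A \emph{tree} $T$ is finite, has positive edge lengths, and includes the interior
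points of its edges. We write $[x,y]$ for the path between two points, $d(x,y)$
for its length, $\Ball(x,r)$ for a closed ball, and $\len(X)$ for the total
length of $X\subseteq T$. A set is connected exactly when it contains the path
between any two of its points. The \emph{median} of three points is the unique
point on all three paths between them. A \emph{branch vertex} has degree at
least $3$.

A \emph{realization} of $\sigma$ places the agents and items on a tree $T$, with
the items at distinct points, and gives each point $x\in T$ a strict ranking
$\succ_x$ of $B$, such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $b\succ_x c$ implies $d(x,b)\le d(x,c)$;
\item each agent has the ranking of its location;
\item the set $P(b,c)=\{x\in T:b\succ_x c\}$ is connected for all items
$b\ne c$.
\end{enumerate}
We denote a realization by its tree and identify agents and items with their
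locations. We write $\fav(x)$ for the first item of $\succ_x$. The set of
realizations is $\rho(\sigma)$, which we assume is nonempty. Note that
$b\in P(b,c)$.

Condition (iii) is what we mean by coherent tie-breaking. The difference
$d(x,b)-d(x,c)$ depends only on the projection of $x$ onto $[b,c]$, and increases
strictly along that path. Hence (iii) holds if all points break ties by one
common order. In particular, it can be met for every \emph{tie-free} placement,
in which no agent is equidistant from two items. On a line only one point is
equidistant from $b$ and $c$, so agents at distinct points may break ties
arbitrarily. This is the model of \citet{HR26}.

\paragraph{Tree parameters.}
The \emph{core} of a realization $T$ is the subtree spanned by the items. Let
$\ell(T)$ be its number of leaves, and let $\beta(T)$ be the largest number of
its branch vertices on one path. Let $\gamma(T)$ be the least $\gamma$ such that
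every ball of radius $r$ in the core has length at most $\gamma r$. We call $T$
\emph{$\gamma$-packed} if $\gamma(T)\le\gamma$, and we set
\[
\kappa(T)=\min\{\gamma(T),\ \beta(T)+3\}\ \ge2 .
\]
Each parameter is at most its counterpart for the whole tree.

\paragraph{Matchings and distortion.}
All matchings are perfect. If $M$ pairs $a$ with $b$, then $M(a)=b$ and $M(b)=a$.
We let $\cost(M,T)=\sum_{a\in A}d(a,M(a))$ and $\OPT(T)=\min_M\cost(M,T)$. The
\emph{distortion} of $M$ on $T$ is the least $\alpha\ge1$ with
$\cost(M,T)\le\alpha\OPT(T)$, or $\infty$ if there is none.

\paragraph{Matching with predictions.}
A mechanism maps an instance $\sigma$ and a predicted matching $\widehat M$ to a
matching. Its \emph{robustness} on a class of realizations is the supremum of its
distortion over all inputs $(\sigma,\widehat M)$ and all $T\in\rho(\sigma)$ in
the class. Its \emph{consistency} is the same supremum, restricted to those $T$
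on which $\widehat M$ is optimal. For randomized mechanisms we use expected cost.

\subsection{Preliminary Lemmas}

We need three standard facts about trees, whose proofs are in
Appendix~\ref{app:prelims}. A \emph{half-tree} is a connected subset of $T$ with
connected complement. Every $P(b,c)$ is a half-tree.

\begin{lemma}[Half-trees do not cross]\label{lem:cross}
If $X$ and $Y$ are half-trees, then one of $X\cap Y$, $X\setminus Y$,
$Y\setminus X$ and $T\setminus(X\cup Y)$ is empty.
\end{lemma}

\begin{lemma}[Uncrossing]\label{lem:swap}
If $[a,b']$ and $[a',b]$ are disjoint paths at distance $s$ from each other, then
$d(a,b)+d(a',b')=d(a,b')+d(a',b)+2s$.
\end{lemma}

\begin{lemma}[Leaves bound length]\label{lem:leaves}
A subtree with at most $m$ leaves meets any ball of radius $r$ in length at most
$mr$. In particular, $\gamma(T)\le\ell(T)\le n$.
\end{lemma}

\section{Matching without Predictions}\label{sec:free}

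A matching wastes distance when two of its pairs travel along the same edge in
opposite directions. The rankings need not determine the tree, so they cannot
expose all such waste. In this section we describe waste that they do expose, and
we bound what remains once it is removed.

\subsection{Untangled Matchings}

\paragraph{Cells and regions.}
Fix $T\in\rho(\sigma)$. The \emph{cell} of an item $c$ is
\[
V_c=\{x\in T:\fav(x)=c\}=\bigcap_{b\ne c}P(c,b).
\]
It is connected and contains $c$. We call the components of $T\setminus V_c$ the
\emph{$c$-regions}. The next lemma shows that each region is cut out by a single
comparison.

\begin{lemma}[Region geometry]\label{lem:region}
Let $W$ be a $c$-region.
\begin{enumerate}[label=(\arabic*),noitemsep]
\item For $b\ne c$, the set $P(b,c)$ is contained in $W$ if $b\in W$, and is
disjoint from $W$ otherwise.
\item There is an item $g\in W$, the \emph{gate} of $W$, such that $W=P(g,c)$ and
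every point outside $W$ ranks $g$ first among the items of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) holds because $P(b,c)$ is connected, contains $b$, and avoids $V_c$.

The sets $P(b,c)$ with $b\neq c$ cover $T\setminus V_c$. None contains $c$, so by
Lemma~\ref{lem:cross} any two are nested or disjoint. The maximal ones therefore
partition $T\setminus V_c$. Take points $x,x'$ in distinct maximal sets $X,X'$.
Since complements of half-trees are connected, $[x,c]$ avoids every maximal set
other than $X$, and $[x',c]$ avoids every maximal set other than $X'$. The median
of $x,x',c$ thus lies in $V_c$, so $x$ and $x'$ lie in different regions. It
follows that $W=P(g',c)$ for some item $g'\in W$.

Let $g$ be the item of $W$ that the point $c$ ranks first, and let $b$ be any
other item of $W$. Then $g$ lies in both $W$ and $P(g,b)$, while $b$ lies only in
the former and $c$ only in the latter. Lemma~\ref{lem:cross} gives
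$T\setminus W\subseteq P(g,b)$. So every point outside $W$ ranks $g$ first among
the items of $W$.

It remains to show that $W\subseteq P(g,c)$ when $g\ne g'$. Suppose that $x\in W$
has $c\succ_x g$. The median $\mu$ of $x,g,c$ lies on $[x,g]\subseteq P(g',c)$,
on $[x,c]\subseteq P(c,g)$, and on $[c,g]\subseteq P(g,g')$. Then
$g'\succ_\mu c\succ_\mu g\succ_\mu g'$, which is impossible.
\end{proof}

\paragraph{Locating agents and items.}
The following definitions use only $\sigma$. A \emph{$c$-block} is an
inclusion-maximal nonempty set of the form $\{a\in A:b\succ_a c\}$, where
$b\ne c$. For a $c$-block $K$, let
\begin{align*}
\In(c,K)&=\{b\in B:\ b\succ_a c\text{ for some }a\in K\},\\
\Out(c,K)&=\{b\in B:\ \text{some }a\in A\setminus K
\text{ ranks $b$ above every item of }\In(c,K)\}.
\end{align*}
These sets consist of items that are certainly inside, and certainly outside, the
region occupied by $K$. The other items resemble the outliers of \citet{HR26}: we
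do not locate them, but each of them is dominated.

\begin{lemma}[Certificates]\label{lem:cert}
The $c$-blocks are exactly the nonempty sets $A\cap W$, where $W$ is a
$c$-region. If $K=A\cap W$ is a $c$-block and $g$ is the gate of $W$, then:
\begin{enumerate}[label=(\arabic*),noitemsep]
\item $\In(c,K)\subseteq W$, and $c$ dominates every item of $W$ that is not in
$\In(c,K)$;
\item $\Out(c,K)\cap W=\emptyset$, and $g$ dominates every item outside $W$ that
is not in $\Out(c,K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:region}, every $P(b,c)$ lies in a region and every region is of
this form. This identifies the blocks. Part (1) follows from
Lemma~\ref{lem:region}(1).

For (2), note that $g\in\In(c,K)$. No agent outside $K$ ranks an item of $W$
above $g$, so $\Out(c,K)\cap W=\emptyset$. Now let $b\notin W\cup\Out(c,K)$. An
agent $a\in K$ has $g\succ_a c\succeq_a b$. An agent outside $K$ ranks some item
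of $\In(c,K)\subseteq W$ above $b$, and ranks $g$ at least as high as that item.
\end{proof}

\paragraph{A family of matchings.}
We now forbid opposite trips across the boundary of a region whenever both trips
are certified.

\begin{definition}
Agents $a,a'$ form a \emph{tangle} of $M$ if, for some item $c$ and $c$-block
$K$,
\[
a\in K,\quad M(a)\in\Out(c,K),\qquad a'\notin K,\quad M(a')\in\In(c,K).
\]
A matching with no tangle is \emph{untangled}.
\end{definition}

\begin{theorem}\label{thm:untangled}
Let $M$ be untangled for $\sigma$. For every $T\in\rho(\sigma)$ and every
matching $N$,
\begin{equation}\label{eq:main}
\cost(M,T)-\cost(N,T)\le2\bigl(\kappa(T)-1\bigr)
\sum_{a:\,M(a)\ne N(a)}d(a,N(a)).
\end{equation}
In particular, $M$ has distortion at most $2\kappa(T)-1$ on $T$.
\end{theorem}

Since $N$ is arbitrary, the guarantee also holds for groups: no set of agents can
reduce its total cost by a factor larger than $2\kappa(T)-1$ by trading items
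among its members. The dependence on $\gamma$ is exact, as we show in
Appendix~\ref{app:free}.

\begin{theorem}\label{thm:lower}
For every integer $\gamma\ge2$, there is an instance with $n=2^{\gamma-1}$ such
that, for every $\varepsilon>0$, every matching has distortion at least
$2\gamma-1-\varepsilon$ on some tie-free $\gamma$-packed realization.
\end{theorem}

\subsection{Analysis of Untangled Matchings}

Fix $M$, $N$ and $T$ as in Theorem~\ref{thm:untangled}. We may assume that $T$
equals its core. Indeed, move each agent $a$ to the nearest point of the core. If
$b\succ_a c$, that point lies on $[a,b]\subseteq P(b,c)$, so it has the same
ranking as $a$. All distances from $a$ to items fall by the same amount. Hence
the left side of \eqref{eq:main} is unchanged, and the right side does not grow.
From now on we omit the argument $T$.

\paragraph{Excess cost at a point.}
Let $z\in T$ be neither a vertex nor the location of an agent or item, and put
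$c=\fav(z)$. Removing $z$ splits $T$ into two sides. Let $L$ be the side
containing $c$, and let $R$ be the other. Let $f_M(z)$ count the agents in $R$
that $M$ matches to items in $L$, and define $f_N(z)$ likewise. Exactly
$2f_M(z)+|A\cap L|-|B\cap L|$ of the paths $[a,M(a)]$ pass through $z$.
Integrating over $z$ gives
\begin{equation}\label{eq:integral}
\cost(M)-\cost(N)=2\int_T\bigl(f_M(z)-f_N(z)\bigr)\,dz .
\end{equation}
The integrand is zero if one side has no agents. We call $z$ a \emph{cut point}
if both sides have agents. All cut points lie in the subtree $T_A$ spanned by the
agents.

\paragraph{Charging the excess.}
For an agent $a$, write $b_a=N(a)$ and $y_a=M(b_a)$. Thus $y_a\ne a$ exactly when
$M(a)\ne N(a)$. A cut point $z$, with $c,L,R$ as above, \emph{charges} $a$ if
$y_a\ne a$ and one of the following holds:
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $a,b_a\in R$, the path $[a,y_a]$ meets $V_c$, and either $[a,b_a]$ meets
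$V_c$ or $c$ dominates $b_a$;
\item $b_a\in L$, $y_a\in R$, and some item in $R$ dominates $b_a$.
\end{enumerate}
Let $Z_a$ be the set of cut points that charge $a$. It is a finite union of
intervals. We show that the charges cover the excess, and that each $Z_a$ is
short.

\begin{lemma}\label{lem:count}
Every cut point $z$ charges at least $f_M(z)-f_N(z)$ agents.
\end{lemma}

\begin{proof}
Since $z\in V_c$, each $c$-region lies on one side of $z$. We can therefore
partition the agents in $R$ into groups, each of which is a single agent in $V_c$
or a $c$-block. For a group $K$, let
\[
\Delta(K)=|\{a\in K:N(a)\in R\}|-|\{a\in K:M(a)\in R\}|.
\]
These numbers sum to $f_M(z)-f_N(z)$. For each group we find at least $\Delta(K)$
charged agents.

\medskip\noindent\textbf{Case 1: $K=\{a\}$ with $a\in V_c$.}
If $\Delta(K)=1$, then $b_a\in R$ and $M(a)\in L$, so $y_a\ne a$. Both paths in
(C1) meet $V_c$ at $a$. Hence $a$ is charged by (C1).

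\medskip\noindent\textbf{Case 2: $K=A\cap W$ is a block, and $M$ assigns all of
$\In(c,K)$ to agents of $K$.}
Each $a\in K$ with $b_a\in R$ and $y_a\in K$ yields a distinct agent $y_a\in K$
that $M$ matches into $R$. Therefore
\[
\Delta(K)\le|\{a\in K: b_a\in R,\ y_a\notin K\}|.
\]
Take an agent $a$ counted on the right. The path $[a,y_a]$ leaves $W$, so it
meets $V_c$. If $b_a\notin W$, the same is true of $[a,b_a]$. If $b_a\in W$, then
$c$ dominates $b_a$ by Lemma~\ref{lem:cert}(1), because $y_a\notin K$ implies
$b_a\notin\In(c,K)$. Hence $a$ is charged by (C1).

\medskip\noindent\textbf{Case 3: $K=A\cap W$ is a block, and $M$ assigns an item
of $\In(c,K)$ outside $K$.}
As $M$ is untangled, no agent of $K$ receives an item of $\Out(c,K)$. At least
$\Delta(K)$ agents $y\in K$ have $N(y)\in R$ and $M(y)\in L$. For each of them,
let $a=N(M(y))$, so that $b_a=M(y)$ and $y_a=y\ne a$. The item $b_a$ lies neither
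in $W\subseteq R$ nor in $\Out(c,K)$. By Lemma~\ref{lem:cert}(2), the gate of $W$
dominates it. Hence $a$ is charged by (C2).

\medskip
No agent is counted twice. In Cases 1 and 2 we have $b_a\in R$, and the group is
the one containing $a$. In Case 3 we have $b_a\in L$, and the group is the one
containing $y_a$.
\end{proof}

\begin{lemma}\label{lem:short}
Every agent $a$ satisfies $\len(Z_a)\le(\kappa-1)\,d(a,b_a)$.
\end{lemma}

\begin{proof}
Write $b=b_a$, $y=y_a$, $Z=Z_a$ and $r=d(a,b)$. We may assume $y\ne a$. Let $p$
be the point of $T_A$ nearest to $b$; it lies on every path from $T_A$ to $b$.
Put $D=d(a,p)$ and $h=d(p,b)$, so that $r=D+h$. Let $\nu(x)=d(x,\fav(x))$ be the
distance from $x$ to the nearest item, which is a $1$-Lipschitz function.

If $g$ dominates $b$, the connected set $P(g,b)$ contains all agents and hence
contains $p$. Thus
\begin{equation}\label{eq:dom}
d(p,g)\le h\qquad\text{for every item $g$ that dominates $b$.}
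\end{equation}
Suppose that $z$ charges $a$ by (C2), with dominating item $g\in R$. Then
$z\in[b,g]$ and $p\in[b,z]$, so $z\in[p,g]$. By \eqref{eq:dom},
\begin{equation}\label{eq:c2}
d(p,z)+\nu(z)\le d(p,z)+d(z,g)\le h .
\end{equation}

The points of $Z\cap[a,b]$ lie on $T_A\cap[a,b]=[a,p]$. They separate $a$ from
$b$, so they charge $a$ by (C2). Let $\lambda$ be the supremum of their distances
from $p$, with $\lambda=0$ if there are none. Let $z_0\in[a,p]$ be at distance
$\lambda$ from $p$. By \eqref{eq:c2} and continuity, or by $\nu(p)\le h$ when
$\lambda=0$, we have
\begin{equation}\label{eq:lambda}
\nu(z_0)\le h-\lambda,\qquad \lambda\le\min\{D,h\},\qquad
\len(Z\cap[a,b])\le\lambda .
\end{equation}
Let $o\in[a,p]$ be the point at distance $\lambda$ from $a$.

\medskip\noindent\textbf{Step 1: $Z\cup[a,b]\subseteq\Ball(o,r-\lambda)$.}
Since $d(o,p)=D-\lambda$, this ball contains $\Ball(p,h)$, and in particular $b$.
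It contains $a$ because $2\lambda\le D+h$. Hence it contains $[a,b]$. By
\eqref{eq:c2}, it also contains every point that charges $a$ by (C2).

Now let $z$ charge $a$ by (C1), so that $[a,b]\subseteq R$ and $c\in L$. If $c$
dominates $b$, then $z\in[p,c]\subseteq\Ball(p,h)$ by \eqref{eq:dom}. Otherwise
there is a point $q\in[a,b]\cap V_c$, and $z\in[q,c]$ gives $d(q,z)\le\nu(q)$. If
$q\in[p,b]$, then $d(p,z)\le d(p,q)+d(q,b)=h$. If $q\in[a,p]$, put $t=d(p,q)$.
Then
\[
d(o,z)\le d(o,q)+d(q,z_0)+\nu(z_0)
\le|t-(D-\lambda)|+|t-\lambda|+h-\lambda\le r-\lambda .
\]
The last inequality holds because the sum of the two absolute values is convex in
$t$ and equals $D$ at both $t=0$ and $t=D$.

\medskip\noindent\textbf{Step 2: $Z\cup[a,b]$ lies in a subtree with at most
$\beta+3$ leaves.}
Consider
\[
Y=[a,b]\cup\bigcup_{q\in[a,y]}[q,\fav(q)],
\]
which contains $[a,y]$. A point that charges $a$ by (C2) lies on
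$[b,y]\subseteq[a,b]\cup[a,y]$. Suppose $z\notin[a,y]$ charges $a$ by (C1). Then
$[a,y]\subseteq R$, and this path contains a point $q\in V_c$. So
$z\in[q,c]=[q,\fav(q)]$. This proves $Z\subseteq Y$.

To count leaves, take $q\in[a,y]$ and let $q'$ be the last point of
$[q,\fav(q)]$ on $[a,y]$. Cells are connected, so $\fav(q')=\fav(q)$. The union
over $q$ thus consists of $[a,y]$ with at most one further path attached at each
point. A path attached at $a$ or $y$ only extends $[a,y]$. Any other attached
path starts at a branch vertex. The union therefore has at most $\beta+2$ leaves,
and adding $[a,b]$ creates at most one more.

\medskip
By Step 1, the length of $Z\cup[a,b]$ is at most $\gamma(r-\lambda)$. By both
steps and Lemma~\ref{lem:leaves}, it is also at most $(\beta+3)(r-\lambda)$.
Using \eqref{eq:lambda}, we conclude that
\[
\len(Z)=\len(Z\cup[a,b])+\len(Z\cap[a,b])-r
\le\kappa(r-\lambda)+\lambda-r\le(\kappa-1)r. \qedhere
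\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:untangled}]
By \eqref{eq:integral} and Lemma~\ref{lem:count},
$\cost(M)-\cost(N)\le2\sum_a\len(Z_a)$. The set $Z_a$ is empty when $M(a)=N(a)$,
so Lemma~\ref{lem:short} gives \eqref{eq:main}. Taking $N$ to be optimal gives
the distortion bound.
\end{proof}

\section{Matching with Predictions}\label{sec:pred}

Theorem~\ref{thm:untangled} lets us return any untangled matching. To benefit
from the prediction, we start from it and remove its tangles one at a time.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Algorithm 1.} \textsl{Untangle}\\[3pt]
\textbf{Input:} An instance $\sigma$ and a predicted matching $\widehat M$.
\begin{enumerate}[noitemsep,leftmargin=*]
\item For each item $c$, compute all $c$-blocks $K$ and the sets $\In(c,K)$ and
$\Out(c,K)$.
\item Set $M=\widehat M$.
\item While two agents form a tangle of $M$, exchange their items.
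\item Return $M$.
\end{enumerate}}}
\end{center}

The mechanism does not construct a tree, and it is not given $\gamma$, $\beta$ or
$\ell$. Tangles may be chosen in any fixed order.

\subsection{Distortion of Untangle}

\begin{theorem}\label{thm:main}
On every input $(\sigma,\widehat M)$, Untangle makes at most $2n^2$ swaps and
runs in polynomial time. Its output $M$ satisfies, for every $T\in\rho(\sigma)$,
\[
\cost(M,T)\le\min\bigl\{\cost(\widehat M,T),\ (2\kappa(T)-1)\OPT(T)\bigr\}.
\]
Thus, if $\widehat M$ has distortion $\eta$ on $T$, then $M$ has distortion at
most $\min\{\eta,\,2\gamma(T)-1,\,2\beta(T)+5\}$.
\end{theorem}

\begin{proof}
Fix $T\in\rho(\sigma)$.

\medskip\noindent\textbf{Comparison with the prediction.}
Suppose $a,a'$ form a tangle of the current matching $M$, witnessed by the block
$K=A\cap W$. By Lemma~\ref{lem:cert}, both $a$ and $M(a')$ lie in $W$, and both
$a'$ and $M(a)$ lie outside it. By Lemma~\ref{lem:region}, $W$ is a half-tree, so
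$[a,M(a')]$ and $[a',M(a)]$ are disjoint. By Lemma~\ref{lem:swap}, the swap
strictly lowers the cost. Hence the cost never exceeds that of $\widehat M$.

\medskip\noindent\textbf{Running time.}
Consider the subtree spanned by the agents and items. Take as its vertices the at
most $2n$ occupied points and its fewer than $2n$ branch vertices, and give every
edge length $1$. In this auxiliary metric every matching costs less than $4n^2$.
Disjointness of paths does not depend on lengths, so Lemma~\ref{lem:swap} shows
that each swap lowers the auxiliary cost by at least $2$. There are thus at most
$2n^2$ swaps. There are fewer than $n^2$ pairs $(c,K)$, so the first step and
each search for a tangle take polynomial time.

\medskip\noindent\textbf{Comparison with the optimum.}
The output is untangled, so Theorem~\ref{thm:untangled} applies.
\end{proof}

\begin{corollary}[Best of both worlds]\label{cor:best}
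For every integer $\gamma\ge2$, Untangle is $1$-consistent and
$(2\gamma-1)$-robust on $\gamma$-packed realizations. No deterministic mechanism
has smaller robustness on this class, whatever its consistency.
\end{corollary}

\begin{proof}
The guarantees follow from Theorem~\ref{thm:main}. For the lower bound, give the
mechanism the instance of Theorem~\ref{thm:lower} with any prediction, and apply
that theorem to its output.
\end{proof}

We can also fix the \emph{shape} of the tree. For an unweighted tree $G$, the
realizations of shape $G$ are those obtained by choosing any positive edge
lengths and placing any number of agents and items on the result. Untangle is
optimal for all shapes at once.

\begin{theorem}\label{thm:shape}
Let $G$ have $\ell$ leaves, and let $\beta$ be the largest number of branch
vertices on a path of $G$. On realizations of shape $G$, the least robustness of
a $1$-consistent mechanism, deterministic or randomized, is
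$\min\{2\ell-1,\,2\beta+5\}$. Untangle attains it.
\end{theorem}

The upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:leaves}.
The lower bound is proved in Appendix~\ref{app:pred}.

\section{Discussion}

For the social cost, the guarantee of \citet{HR26} is the case $\gamma=2$ of a
result that holds on all trees. For each integer $\gamma$, an optimal prediction
can be exploited fully while keeping the best deterministic distortion possible
on $\gamma$-packed trees.

Several questions remain. Theorem~\ref{thm:shape} concerns $1$-consistent
mechanisms, and the trees in Theorem~\ref{thm:lower} have exponentially many
leaves. We therefore do not know the optimal prediction-free distortion for a
fixed shape, or the full tradeoff between consistency and robustness there. We
also do not know whether randomized mechanisms that give up $1$-consistency can
beat $2\gamma-1$ for $\gamma\ge3$. Finally, Appendix~\ref{app:other} rules out
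perfect consistency with constant robustness on the circle, and it would be
interesting to find the best consistency that permits it.

\appendix

\section{AI Disclosure}

The arguments and text of this paper were produced by an AI system. The proofs
have not been machine-checked.

\section{Missing Proofs from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Suppose $x\in X\cap Y$, $u\in X\setminus Y$, $v\in Y\setminus X$ and
$w\notin X\cup Y$. The median of $x,u,v$ lies on $[x,u]\subseteq X$ and on
$[x,v]\subseteq Y$. It also lies on $[u,v]\subseteq[u,w]\cup[w,v]$. But $[u,w]$
avoids $Y$ and $[w,v]$ avoids $X$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $u\in[a,b']$ and $u'\in[a',b]$ be at distance $s$. Every path from $[a,b']$
to $[a',b]$ contains $[u,u']$. Hence $d(a,b)=d(a,u)+s+d(u',b)$ and
$d(a',b')=d(a',u')+s+d(u,b')$. Adding these proves the lemma.
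\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaves}]
The paths from the center of the ball to the leaves of the subtree cover the
subtree, and each meets the ball in length at most $r$. Every leaf of the core is
an item, so $\ell(T)\le n$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:free}}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance and the walk down the tree follow \citet{ACR23}. Let $h=\gamma-1$,
and take a complete binary tree of depth $h$. Put an agent at each leaf and an
item at each internal vertex. Attach one more item $b_0$ to the root by a new
edge. The depth of an edge of the binary tree is the depth of its lower endpoint.
Choose lengths so that
\begin{equation}\label{eq:scales}
\text{each edge of depth $i$ is longer than twice the total length of all deeper
edges.}
\end{equation}
Also choose all lengths linearly independent over $\mathbb Q$, so that there are
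no ties. Let $\sigma$ be the resulting instance, and let $M$ be any matching.

\medskip\noindent\textbf{Choosing clusters.}
Start at the root $v_0$. Given $v_j$ with $j<h$, let $v_{j+1}$ be the child whose
subtree contains the agent matched to the item at $v_j$, or either child if
neither subtree does. Let $a^*$ be the agent at $v_h$. For $0\le j<h$, the
\emph{cluster} $C_j$ consists of $v_j$, the edge to its other child, and the
subtree of that child.

The clusters contain all agents except $a^*$ and all items except $b_0$. Each has
equally many agents and items. The item at $v_j$ is matched outside $C_j$, so
some agent of $C_j$ is matched outside $C_j$ as well. By \eqref{eq:scales}, every
agent of $C_j$ ranks the item at $v_j$ last among the items of $C_j$. It ranks
all other items lower still, since it reaches them through $v_j$.

\medskip\noindent\textbf{The realization.}
Move $a^*$ to $v_{h-1}$ and delete the edge $v_{h-1}v_h$. Split each $v_j$ with
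$j<h$ into two vertices $v_j$ and $v'_j$, joined by a \emph{leg} of large length
$\Lambda$. The cluster $C_j$, including the item at $v_j$, stays with $v_j$. All
other edges at $v_j$ move to $v_j'$, and $a^*$ moves to $v'_{h-1}$. Finally,
lengthen the edge to $b_0$ by $\Lambda$. Call this tree $T$.

All distances from $a^*$ to items change by the same amount. For an agent of
$C_j$, distances to items of $C_j$ are unchanged and distances to other items
grow by $2\Lambda$. So $T$ is a tie-free realization of $\sigma$. Under $M$, the
agent $a^*$ pays at least $\Lambda$, and one agent in each cluster pays at least
$2\Lambda$. Matching $a^*$ to $b_0$ and each cluster internally costs
$\Lambda+O(1)$ as $\Lambda\to\infty$. The distortion is therefore at least
$2h+1-\varepsilon=2\gamma-1-\varepsilon$ for large $\Lambda$.

\medskip\noindent\textbf{Packedness.}
For $\gamma\in\{2,3\}$ the core has $\gamma$ leaves, and Lemma~\ref{lem:leaves}
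applies. Let $\gamma\ge4$. Obtain $Y$ from $T$ by deleting the cluster edges of
depth at least $2$. The tree $Y$ has $\gamma$ leaves, with at least two on each
side of the edge $e=v'_0v'_1$. By \eqref{eq:scales},
$\len(T\setminus Y)<\len(e)$. Assume $\Lambda\ge2\len(e)$, and let $Q$ be a ball
of radius $r$ in $T$. We show that $\len(Q)\le\gamma r$.

First let $r\ge\Lambda/2$. If $e\subseteq Q$, then the paths from the center of
$Q$ to the leaves of $Y$ cover $e$ at least twice, so
$\len(Q\cap Y)\le\gamma r-\len(e)$. Otherwise $Q$ lies on one side of an interior
point of $e$. The part of $Y$ on that side has at most $\gamma-1$ leaves, so
again $\len(Q\cap Y)\le(\gamma-1)r\le\gamma r-\len(e)$. Adding
$\len(T\setminus Y)$ gives the bound.

Now let $r<\Lambda/2$. If $Q\subseteq Y$, apply Lemma~\ref{lem:leaves}. Otherwise
$Q$ lies within one cluster and its leg. Let $i\ge1$ be least such that the edges
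of depth at least $i$ in the original binary tree have total length at most $r$.
Delete those edges from the cluster. Any two remaining branch vertices of the
cluster are separated by an edge of depth at most $i-2$. By \eqref{eq:scales} and
the choice of $i$, such an edge is longer than $2r$. What remains of $Q$ thus has
at most one branch vertex, of degree $3$, and so has length at most $3r$. Hence
$\len(Q)\le4r\le\gamma r$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:pred}}\label{app:pred}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:shape}]
Let $m=\min\{\ell,\beta+3\}$. We use agents $a_0,\dots,a_{m-1}$, items
$c_1,\dots,c_m$, and the prediction $\widehat M(a_i)=c_{i+1}$. Agent $a_i$ ranks
the items $c_j$ with $j<m$ by increasing $|i-j|$, preferring the larger $j$ when
these values agree. Every agent ranks $c_m$ last.

\medskip\noindent\textbf{A realization that forces the prediction.}
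Work inside one long edge of $G$. Put $c_j$ at coordinate $j$ for $j<m$, and put
$c_m$ at $3m$. Put $a_i$ at $i+1/4$. This induces the stated rankings without
ties. Every matching costs at least the sum of the item coordinates minus the sum
of the agent coordinates, with equality exactly when all agents move to the
right. Only $\widehat M$ has this property. So $\widehat M$ is the unique
optimum, and a $1$-consistent mechanism returns it with probability $1$.

\medskip\noindent\textbf{A realization on which it is costly.}
If $m=2$, put $c_2,a_0,c_1,a_1$ at coordinates $-1-\theta,\,0,\,1,\,1+\theta$ of
one edge. The distortion of $\widehat M$ tends to $3$ as $\theta\to0^+$.

Let $m\ge3$. Since $m-3\le\beta$, there is a path between leaves $x_1$ and
$x_{m-1}$ on which we can select $m-3$ branch vertices $u_2,\dots,u_{m-2}$, in
this order. Choose edge lengths and interior points $u_1,u_{m-1}$ of the path so
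that $u_1,\dots,u_{m-1}$ occur in order at unit spacing. For $1<j<m-1$, let $x_j$
be a leaf reached by leaving the path at $u_j$. Since $m\le\ell$, there is
another leaf $x_m$. Put $c_j$ at $x_j$ for all $j$.

Let $\Lambda$ be large. Stretch the edges at $x_1,\dots,x_{m-1}$, at their leaf
ends, so that $d(u_j,x_j)=\Lambda-j/(2m)$. Give the edge at $x_m$ length
$\Lambda+C$, for a constant $C$. Put $a_0$ at $u_1$. For $i\ge1$, put $a_i$ at
distance $1$ from $x_i$.

For $1\le i,j<m$ we have
\[
d(u_i,c_j)=\Lambda+|i-j|-j/(2m).
\]
For $i\ge1$, agent $a_i$ is nearest to $c_i$ and reaches every other $c_j$ with
$j<m$ through $u_i$. Hence all agents, including $a_0$, rank
$c_1,\dots,c_{m-1}$ as required. A sufficiently large $C$, independent of
$\Lambda$, makes $c_m$ last for everyone, and there are no ties.

Matching $a_0$ to $c_m$ and $a_i$ to $c_i$ for $i\ge1$ costs $\Lambda+O(1)$.
Under $\widehat M$, agent $a_0$ pays $\Lambda-O(1)$ and each other agent pays at
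least $2\Lambda-O(1)$. Letting $\Lambda\to\infty$ shows that the robustness is at
least $2m-1$.
\end{proof}

\section{Other Settings}\label{app:other}

We show that Theorem~\ref{thm:main} does not extend to networks with cycles, to
unrestricted ties, or to top-$k$ costs.

\paragraph{Networks with cycles.}
Here distances are shortest-path distances in a graph $G$ with arbitrary positive
edge lengths.

\begin{claim}
If $G$ has a cycle, every mechanism that is $1$-consistent on tie-free placements
on $G$ has robustness at least $2n-1$ on such placements with $n$ agents.
\end{claim}

\begin{proof}
Give the cycle length $n$ and make all other edges longer than $n$. The cycle is
then isometric to $\mathbb R/n\mathbb Z$. Put item $c_j$ at $j$ for
$1\le j\le n$. Let $\widehat M(a_i)=c_{i+1}$ for $i<n$, and let
$\widehat M(a_n)=c_1$. Fix $0<\theta<1/(2n)$.

First put $a_i$ at $i+1/2-\theta$ for $i<n$, and put $a_n$ at $1-\theta$. Then
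$\widehat M$ costs $(n-1)/2+n\theta$. Any other matching either denies $c_1$ to
$a_n$, or gives some $a_i$ with $i<n$ an item other than $c_i$ and $c_{i+1}$. In
both cases it costs at least $(n-1)/2+1-n\theta$. So $\widehat M$ is the unique
optimum and must be returned.

Now put $a_i$ at $i+\theta$ for $i<n$, and put $a_n$ at $1/2+\theta$. Ties occur
only at multiples of $1/2$, and no agent has crossed one, so the rankings are
unchanged. As $\theta\to0$, the cost of $\widehat M$ tends to $n-1/2$, while the
cost of matching each $a_i$ to $c_i$ tends to $1/2$.
\end{proof}

\paragraph{Unrestricted ties.}
The remaining claims use the classical bad instance for greedy matching and
Serial Dictatorship \citep{KP93,CFFHT24}, which we call the \emph{cascade} of
size $m$. It has agents $a_i$ at $2^{i-1}+\theta$ for $1\le i\le m$, and items at
$0,2,4,\dots,2^{m-1}$, where $0<\theta<1/2$. Let $\widehat M$ give the item at
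$2^i$ to $a_i$ for $i<m$, and the item at $0$ to $a_m$. Each $a_i$ receives its
favorite item among those not given to $a_1,\dots,a_{i-1}$. By induction,
\begin{equation}\label{eq:pareto}
M(a_i)\succeq_{a_i}\widehat M(a_i)\ \text{ for all $i$}
\quad\Longrightarrow\quad M(a_i)=\widehat M(a_i)\ \text{ for all $i$}.
\end{equation}
As $\theta\to0$, the optimal cost tends to $1$ and the cost of $\widehat M$ tends
to $2^m-1$, of which $a_m$ pays $2^{m-1}$.

\begin{claim}
Suppose agents may break ties arbitrarily. A mechanism that is $1$-consistent on
trees with at most two branch vertices has robustness at least $2^n-1$, already
on the line.
\end{claim}

\begin{proof}
Use the cascade of size $n$. Fix an agent $a$, and let
$S=\{b:b\succeq_a\widehat M(a)\}$. Take an edge $uv$ of length $1$. Attach each
item of $S$ to $v$ by an edge of length $1$, and each other item to $u$ by an
edge of length $2$. Put $a$ at $v$, and put the other agents along one further
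edge at $u$. Those agents are equidistant from all items, so the metric is
consistent with the rankings. A matching is optimal exactly when it gives $a$ an
item of $S$, as $\widehat M$ does. The output must therefore do so too. This
holds for every $a$, so the output is $\widehat M$ by \eqref{eq:pareto}.
\end{proof}

\paragraph{Top-$k$ costs.}
Let $\cost_k$ be the sum of the $k$ largest distances in a matching. In the next
claim, consistency and robustness refer to $\cost_k$.

\begin{claim}
Let $1\le k<n$, and consider tie-free realizations whose shape is a fixed tree
with a branch vertex.
\begin{enumerate}[label=(\arabic*),noitemsep]
\item Every $1$-consistent mechanism has robustness at least $(2n-2k+1)/k$.
\item Every mechanism whose output never has larger $\cost_k$ than the prediction
has robustness at least $2^{n-k}$.
\end{enumerate}
\end{claim}

\begin{proof}
Start with a tie-free line instance in $[0,X]$ that has $m=n-k+1$
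\emph{original} agents, and with a matching $\widehat M$ of it. For $1\le t<k$,
add an item at $4^tX$ and an agent at $4^tX+s$, and let $\widehat M$ pair them.
The rankings are the same for all $s\in(0,X]$, and each added agent receives its
favorite item.

For an original agent $a$, define $T_a$ by taking $s=X$ and moving $a$ to the end
of a new edge of length $X$ attached at its location. This preserves the
rankings, and it fits on three long edges at a branch vertex of the given shape.
In $T_a$, agent $a$ and the $k-1$ added agents pay at least $X$ in every
matching, while the other agents pay at most $X$ under $\widehat M$. So
$\cost_k(\widehat M,T_a)$ is the total cost of those $k$ agents. It follows that
\[
\cost_k(M,T_a)\le\cost_k(\widehat M,T_a)
\quad\Longrightarrow\quad M(a)\succeq_a\widehat M(a),
\]
and that $\widehat M$ minimizes $\cost_k$ on $T_a$ if $\widehat M(a)=\fav(a)$.

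For (1), put item $c_j$ at $j$ for $1\le j\le m$, and agent $a_i$ at
$i+1/2-\theta$ for $0\le i<m$. Let $\widehat M(a_0)=c_m$, and let
$\widehat M(a_i)=c_i=\fav(a_i)$ for $i\ge1$. Consistency on $T_{a_i}$ forces the
output to give $c_i$ to $a_i$ for every $i\ge1$. On the line, $a_0$ then pays at
least $m-1/2$. For $s=\theta$, matching each $a_i$ to $c_{i+1}$ and keeping the
added pairs has top-$k$ cost at most $k(1/2+\theta)$. Letting $\theta\to0$ gives
the ratio $(2m-1)/k$.

For (2), start with the cascade of size $m$. The original agents rank the added
items last. By the displayed implication and \eqref{eq:pareto}, the output agrees
with $\widehat M$ on the original agents. On the line with $s=\theta\to0$, its
top-$k$ cost is at least $2^{m-1}$, while the optimum tends to $1$.
\end{proof}

\end{document}
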